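# Single Machine Scheduling with Discrete Earliness and Tardiness: A Complexity Dichotomy for Fixed Processing Times

Claude

*Autonomous unpublished manuscript*

This paper studies nonpreemptive single machine scheduling with job-dependent earliness and tardiness costs charged per elementary period. Harhalakis, Nagi and Proth proved the problem NP-complete in the ordinary sense. We determine its complexity for every fixed integer period length and every fixed set of integer processing times, the number of periods being part of the input. If there is only one processing time and it divides the period length, the problem is an assignment problem. In every other case it is NP-complete in the strong sense, even if the two weights of each job agree within a factor 1+ε, for any fixed ε > 0. In particular, it is strongly NP-complete with jobs of length 2 and periods of length 3. The same proof shows that the continuous-time weighted early/tardy problem is strongly NP-hard with jobs of length 2. For symmetric weights we give an algorithm, polynomial in the input size and the number of periods, when there is one fixed processing time, or two of which the shorter divides both the longer and the period length.

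Key words: Production/Scheduling, Single Machine Sequencing, Early/Tardy Problem, Equal Processing Times, Strong NP-completeness.

## 1 Introduction

In Just-In-Time production, a job is penalized both for finishing early and for finishing late; Baker and Scudder (1990) survey these Earliness and Tardiness (E/T) models. When shipments are periodic, the penalty depends only on the period in which the job finishes. Harhalakis, Nagi and Proth (1992) formulated the resulting single machine problem with staircase penalties, proved it NP-complete, and solved it by branch and bound.

Their reduction is from KNAPSACK, and it needs very large processing times and a very long period. It gives no information about a shop whose jobs have one or two standard durations. We ask for which sets of durations the problem is hard.

For periodic deliveries, Lee and Li (1996) prove strong NP-hardness of a model with earliness and due-date costs, and solve that model efficiently for equal processing times. Hall *et al* (2001) study the complexity of regular criteria under fixed delivery dates. For the continuous-time E/T problem, Garey *et al* (1988) prove NP-completeness, Wan and Yuan (2013) prove strong NP-hardness, and Müller-Hannemann and Sonnikow (2009) prove inapproximability of the weighted version. In these hardness results the processing times are unbounded.

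For equal processing times in continuous time, Garey *et al* (1988) solve the unweighted problem. Verma and Dessouky (1998) solve the weighted problem under a dominance condition, which symmetric weights satisfy, and Hassin and Shani (2005) treat further cases. We know of no published resolution for arbitrary weights. Hardness with two fixed processing times is known in other models. Mnich and Wiese (2013) obtain it for general job-dependent cost functions. Elffers and de Weerdt (2014) obtain it for release dates and deadlines with two non-unit lengths, whereas that problem is polynomial for lengths 1 and $p$ (Sgall 2012).

We prove that the discrete problem is strongly NP-complete for every fixed period length and set of processing times, with one exception: a single processing time that divides the period. A job has only a due date and two weights, and those weights may be nearly equal. Periods of length 1 give the hardness of the problem of Verma and Dessouky with arbitrary weights. We also show that, for one length or for lengths 1 and $p$, the small asymmetry of the weights is essential to strong NP-hardness, unless P = NP.

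Section 2 gives the formulation. Section 3 proves the hardness theorem. Section 4 derives two properties of similarly ordered weights, which section 5 uses in treating the polynomial cases. Section 6 concludes.

## 2 Problem Formulation

The horizon consists of $z$ periods of integer length $\Delta\ge1$. Job $i$, $i=1,\dots,N$, has a positive integer processing time (or length) $t_i$, a due date $d_i\in\{1,\dots,z\}$, and positive integer earliness and tardiness weights $w_i^+$ and $w_i^-$. A schedule assigns real completion times $C_i\ge t_i$ so that the intervals $[C_i-t_i,C_i)$ are disjoint. Idle time is allowed. The completion period of job $i$ and the cost of the schedule are

$$x_i=\min\{\lceil C_i/\Delta\rceil,\ z+1\},\tag{2.1}$$

$$\mathrm{Cost}=\sum_{i=1}^N\big(w_i^+(d_i-x_i)^++w_i^-(x_i-d_i)^+\big).\tag{2.2}$$

Job $i$ is *on time* if $x_i=d_i$. The weights are *symmetric* if $w_i^+=w_i^-$ for all $i$.

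Fix $\Delta$ and a nonempty finite set $P$ of positive integers. Problem $\mathcal D(P,\Delta)$ asks, given $z$, jobs with $t_i\in P$, and a number $F$, whether some schedule costs at most $F$. Harhalakis *et al* assume $t_i<\Delta$. We cover all sets $P$, including those that satisfy this assumption.

Dividing $\Delta$ and all lengths by a common divisor gives an equivalent problem. The *load* of a set of periods is the total length of the jobs that complete in them.

**Lemma 1:**

(a) Every schedule can be replaced by one with the same completion periods and with integer completion times at most $z\Delta+\sum_i t_i$.

(b) If all lengths are at most $p$ and $0\le k\le l\le z$, the load of periods $k+1,\dots,l$ is at most $(l-k)\Delta+p-1$.

**Proof:** (a) Round every completion time up. Since the lengths and $\Delta$ are integers, feasibility and periods are preserved. If the first job completing after $z\Delta$ starts after $z\Delta$, start it at $z\Delta$. Then remove all idle time following that job.

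(b) In an integer schedule, the jobs concerned start no earlier than $k\Delta+1-p$ and end no later than $l\Delta$. Q.E.D.

## 3 NP-completeness

**Theorem 1:**

Suppose that $P$ does not consist of a single divisor of $\Delta$. Then $\mathcal D(P,\Delta)$ is NP-complete in the strong sense. For every fixed $\varepsilon>0$, this remains true when every job satisfies

$$\max\{w_i^+,w_i^-\}\le(1+\varepsilon)\min\{w_i^+,w_i^-\}.\tag{3.1}$$

Membership in NP follows from Lemma 1(a). For hardness we use the following NP-complete problem (Garey and Johnson 1979).

*EXACT COVER BY 3-SETS instance:* Three-element subsets $S_1,\dots,S_m$ of $\{1,\dots,n\}$. We may assume $3\le n\le3m$.

*Decision problem:* Do some of the subsets form a partition of $\{1,\dots,n\}$?

Section 3.1 builds cells in which one unit of idle time moves several jobs together. The use of one idle unit between fixed jobs as a truth value appears in Elffers and de Weerdt (2014). Section 3.2 builds jobs that must choose between prescribed distant periods, without any release dates or deadlines. Sections 3.3 and 3.4 combine the two.

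### 3.1 Cells

If some $p\in P$ does not divide $\Delta$, we use only that length and divide all times by $\gcd(p,\Delta)$. Otherwise $P$ contains two divisors $q<p$ of $\Delta$. We then use only these and divide all times by $\gcd(p,q)$. Two cases remain.

*Case I:* $P=\{p\}$, $p\ge2$ and $\gcd(p,\Delta)=1$.

*Case II:* $P=\{q,p\}$, $q<p$, $\gcd(p,q)=1$, and $pq$ divides $\Delta$.

A *word* $X$ is a sequence of lengths from $P$, and $|X|$ is their sum. Exponents denote repetition. To *run* a word is to process its jobs in order without idle time. In both cases, every residue modulo $\Delta$ equals $|X|$ for some word $X$.

Choose a word $A$ with $|A|\equiv1-p \pmod\Delta$. Choose a word $Q$ with $|Q|\equiv-1\pmod\Delta$ and $|Q|$ minimal; it is empty if $\Delta=1$. No nonempty prefix of $Q$ has sum divisible by $\Delta$, since such a prefix could be deleted.

Define a word $B$ and an integer $h\ge2$, with $|B|=h\Delta$, as follows.

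- In Case I, $B=p^{\Delta}$ and $h=p$.
- In Case II, $B=q^{p-1}p^{\mu}q$, where $\mu=2\Delta/p-q\ge1$, and $h=2$.

The last job of length $p$ in $B$ is *marked*. We need two properties.

(B1) If $B$ is run from time 0, only its last job completes at a multiple of $\Delta$, and the marked job completes in period $h$.

(B2) If the marked job is moved to the end and the word is run from time 1, the marked job completes in period $h+1$ and all other jobs keep their periods.

In Case I both follow from $\gcd(p,\Delta)=1$. In Case II, the first $p-1$ completion times lie strictly between 0 and $\Delta$. The next $\mu$ are congruent to $-q$ modulo $p$, so they are not multiples of $\Delta$. The marked job ends at $2\Delta-q>\Delta$. This proves (B1). In (B2), the jobs that originally precede the marked job are delayed by one unit, so they keep their periods by (B1). The final job of length $q$ now ends at $2\Delta+1-p$, still in period 2. The marked job ends at $2\Delta+1$.

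The *reference run* is the run from time 0 of the word

$$A\;p\;Q\;B^5\;Q.$$

Define integers $a<b<K$ by

$$|A|+p=a\Delta+1,\qquad |A|+p+|Q|=b\Delta,\qquad (b+5h)\Delta+|Q|=K\Delta-1.\tag{3.2}$$

The run ends at $K\Delta-1$, and $K\ge b+5h+1$. Its five marked jobs complete in periods $\pi_j=b+(j+1)h$, $j=0,\dots,4$.

A *cell* is a block of $K$ consecutive periods, together with a copy of every unmarked job of the reference run. These are its *fixed jobs*. Each is due in the period of the cell in which it completes in the reference run. The pair of periods $\{\pi_j,\pi_j+1\}$ is *place* $j$ of the cell. Places are disjoint because $h\ge2$.

For example, if $p=2$ and $\Delta=3$, we can take one job for each of $A$ and $Q$. Then $K=13$, and the places are $\{4,5\},\{6,7\},\dots,\{12,13\}$.

**Lemma 2:**

Let the horizon consist of $L$ cells. Besides their fixed jobs, let there be $5L$ *free jobs* of length $p$.

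(a) Suppose all fixed jobs are on time and all jobs complete within the horizon. Then exactly one free job completes in each place. In each cell, their periods are $\pi_j+\sigma_j$, where
$$0\le\sigma_0\le\sigma_1\le\dots\le\sigma_4\le1.$$

(b) Choose a value $\sigma\in\{0,1\}$ for each cell, and a bijection between free jobs and places. Then there is a schedule with all fixed jobs on time in which the job assigned to place $j$ of a cell completes in its period $\pi_j+\sigma$.

**Proof:** (a) Consider one cell and number its periods $1,\dots,K$. The fixed jobs give periods $1,\dots,b$ a load of $b\Delta$. By Lemma 1(b), no free job completes there. They give periods $a+1,\dots,K$ a load of

$$K\Delta-1-|A|-5p=(K-a)\Delta-4p-2.$$

Six free jobs would raise this to $(K-a)\Delta+2p-2$, which violates Lemma 1(b) because $p\ge2$. Every cell therefore receives at most five free jobs, and hence exactly five.

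For $b\le k\le K$, let $\nu(k)$ be the number of free jobs completing in periods $1,\dots,k$ of the cell, and put

$$\delta(k)=\nu(k)-\#\{j:\pi_j\le k\}.$$

Let $\lambda(k)$ be the total length of the jobs completed by time $k\Delta$ in the reference run. Then

$$k\Delta-p+1\le\lambda(k)\le k\Delta.\tag{3.3}$$

By (B1) and the choice of $Q$, equality on the right holds only for $k\in\{b,\pi_0,\dots,\pi_4\}$.

In the given schedule, periods $a+1,\dots,k$ have load $\lambda(k)-|A|+p\delta(k)$. Periods $k+1,\dots,K$ have load $K\Delta-1-\lambda(k)-p\delta(k)$. Applying Lemma 1(b) to both gives

$$k\Delta-p\le\lambda(k)+p\delta(k)\le k\Delta.\tag{3.4}$$

By (3.3) and (3.4), either $\delta(k)=0$, or $\delta(k)=-1$ and $\lambda(k)=k\Delta$. We already know that $\delta(b)=0$. Thus $\delta(k)=0$ unless $k$ is some $\pi_j$. Since $h\ge2$, we obtain $\nu(\pi_j-1)=j$ and $\nu(\pi_j+1)=j+1$. Each place therefore holds exactly one free job.

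If $\sigma_j=1$ and $\sigma_{j+1}=0$, the $h$ periods $\pi_j+1,\dots,\pi_{j+1}$ contain two free jobs and fixed jobs of total length $h\Delta-p$. Their load $h\Delta+p$ contradicts Lemma 1(b).

(b) For $\sigma=0$, use the reference run, with the free jobs as marked jobs. For $\sigma=1$, insert one idle unit before the first copy of $B$, and move each marked job to the end of its copy. The fixed jobs remain on time by (B2) and the choice of $Q$. Both schedules lie within the time interval of the cell, so cells do not interfere. Q.E.D.

### 3.2 Carrier jobs

Assume without loss of generality that $\varepsilon\le1$, and put

$$R=3mK,\qquad W=72mR^3\lceil1/\varepsilon\rceil.$$

Note that $K$ divides $W$. Index the cells by consecutive integers, negative ones included. Describe each period by its *position*, its signed distance from period $\pi_0$ of cell 0. Place $j$ of cell $c$ then consists of positions $cK+jh$ and $cK+jh+1$. For an integer $y$ with $|y|\le R$, call position $W+y$ *right offset* $y$, and call position $-W-y$ *left offset* $y$.

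For integers $r,s\in[0,R]$, the *carrier* $J(r,s)$ is a free job due at position $r-s$, with weights

$$w^+=W-2r+\frac{3(r^2-s^2)}{W},\qquad w^-=W-2s.\tag{3.5}$$

The denominator will be cleared at the end of the construction. Both weights are within $3R$ of $W$. As $W\ge9R/\varepsilon$, they are at least 1 and satisfy (3.1).

Define

$$G(y)=Wy-(y^+)^2,\qquad \rho(y,l)=(y^+)^2-2ly+l^2,$$

$$\kappa(r,s)=W^2-W(r+s)+2rs-3s^2.$$

We have $\rho(y,l)=(y-l)^2$ for $y\ge0$, and $\rho(y,l)=l(l-2y)$ for $y\le0$. So, for integers $y$ and $l\ge0$, the value $\rho(y,l)$ is a nonnegative integer, and

$$\rho(y,l)=0\iff y=l\ \text{ or }\ (l=0\text{ and }y\le0).\tag{3.6}$$

**Lemma 3:**

At right offset $y$, the carrier $J(r,s)$ costs $\kappa(r,s)+G(y)+\rho(y,s)$. At left offset $y$, it costs $\kappa(r,s)+G(y)+\rho(y,r)+\eta$, where $|\eta|\le1/(12m)$.

**Proof:** Since $W>2R$, the job is tardy on the right and early on the left. On the right its cost is

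$$(W-2s)(W+y-r+s)=\kappa(r,s)+Wy-2sy+s^2.$$

On the left its cost is

$$\Big(W-2r+\frac{3(r^2-s^2)}W\Big)(W+y+r-s)=\kappa(r,s)+Wy-2ry+r^2+\eta,$$

where $\eta=3(r^2-s^2)(y+r-s)/W$. Finally, $|\eta|\le6R^3/W\le1/(12m)$. Q.E.D.

The term $\kappa$ depends only on the job, and $G$ depends only on the period. Apart from these terms and the small error $\eta$, the carrier prefers right offset $s$ and left offset $r$. When $r=0$, every nonpositive left offset serves as well. The essential point is that $r$ and $s$ can be chosen independently.

### 3.3 The instance

We distinguish two groups of cells.

- For $e=n-3m+1,\dots,n$, *left cell* $e$ is cell $-W/K-e$. Only its place 0 is *open*. The first period of that place is left offset $eK$. Left cells with $e\ge1$ represent the elements, and the remaining $3m-n$ provide storage.
- For $i=1,\dots,m$, *right cell* $i$ is cell $W/K+i$, and represents $S_i$. All five of its places are open. Its place $j$ consists of right offsets $s_{ij}$ and $s_{ij}+1$, where $s_{ij}=iK+jh$.

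No other place is open. There are $8m$ open places, and all offsets just listed lie in $[-R,R]$.

**Carriers.** Write $S_i=\{e_{i2},e_{i3},e_{i4}\}$. For every $i$ and $j=2,3,4$, create the *element job* $J(e_{ij}K,\,s_{ij})$ and the *spare job* $J(0,\,s_{ij}+1)$. These $6m$ carriers have distinct second arguments. Put

$$\gamma_{ij}=G(s_{ij}+1)-G(s_{ij})=W-2s_{ij}-1\ge1,$$

$$F_0=\sum_{\text{carriers }J(r,s)}\kappa(r,s)+\sum_{e=n-3m+1}^{n}G(eK)+\sum_{i=1}^m\sum_{j=2}^4G(s_{ij}+1),$$

$$M=|F_0|+1,\qquad \Omega=(m+1)M,\qquad F=mM+F_0+\tfrac12.$$

Then $0<F<\Omega$.

**Guards.** For each $i$, create two free jobs. Guard $g_i$ is due at right offset $s_{i0}+1$, with both weights $M+\sum_{j=2}^4\gamma_{ij}$. Guard $g_i'$ is due at right offset $s_{i1}$, with both weights $M$.

**Horizon and plugs.** The horizon consists of cells $-W/K-n,\dots,W/K+m+\Omega$. For each place that is not open, create a free job, called its *plug*, due in the first period of the place. All plugs and fixed jobs have both weights $\Omega$.

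There are exactly as many free jobs as places, and every job satisfies (3.1). Since $K$ and $\varepsilon$ are constants, $W=O(m^4)$ and $\Omega=O(m^{10})$. Hence $N$ and $z$ are $O(m^{10})$. Multiplying $F$ and all weights by the even integer $W$ makes them positive integers of size $O(m^{14})$. The instance can thus be written in unary in polynomial time. We analyze it before this multiplication.

### 3.4 Proof of Theorem 1

Call a schedule *proper* if the following conditions hold:

1. All jobs complete within the horizon.
2. All fixed jobs and plugs are on time.
3. For each $i$, guards $g_i$ and $g_i'$ occupy places 0 and 1, respectively, of right cell $i$.

**(1) Every schedule of cost at most $F$ is proper.**

A fixed job or plug that is not on time costs at least $\Omega>F$. So does a carrier or guard completing after the horizon, since it is at least $\Omega$ periods late. This gives conditions 1 and 2, and Lemma 2(a) applies. Write $\sigma_{ij}$ for the value of $\sigma_j$ in right cell $i$.

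If both $g_i$ and $g_i'$ were on time, we would have $\sigma_{i0}=1$ and $\sigma_{i1}=0$, which is impossible. Each pair of guards therefore deviates from its due dates by at least one period in total. Each period of deviation costs at least $M$, and $F<(m+1)M$. So each pair deviates by exactly one period.

Suppose $g_i$ is on time, and thus in place 0. Then $g_i'$ is at right offset $s_{i1}-1$ or $s_{i1}+1$. The former lies in no place if $h>2$, and in the occupied place 0 if $h=2$. Hence $g_i'$ is in place 1.

Suppose instead that $g_i'$ is on time, and thus in place 1. Then $g_i$ is at right offset $s_{i0}$ or $s_{i0}+2$. The latter lies in no place if $h>2$, and in the occupied place 1 if $h=2$. Hence $g_i$ is in place 0.

**(2) The cost of a proper schedule.**

In left cell $e$, the plug in place 1 forces $\sigma_1=0$, and so $\sigma_0=0$. The carriers therefore occupy precisely the $3m$ left offsets $eK$ and the $3m$ right offsets $s_{ij}+\sigma_{ij}$, $j=2,3,4$. The guards of right cell $i$ cost

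$$(1-\sigma_{i0})\Big(M+\sum_{j=2}^4\gamma_{ij}\Big)+\sigma_{i1}M.$$

Also $G(s_{ij}+\sigma_{ij})=G(s_{ij}+1)-(1-\sigma_{ij})\gamma_{ij}$. Summing the costs in Lemma 3 and those of the guards gives

$$\mathrm{Cost}=mM+F_0+Z+\eta^*,\qquad|\eta^*|\le\tfrac14,\tag{3.7}$$

where

$$Z=\sum_{i=1}^m\Big(M(\sigma_{i1}-\sigma_{i0})+\sum_{j=2}^4\gamma_{ij}(\sigma_{ij}-\sigma_{i0})\Big)+\sum_{\text{carriers}}\rho.$$

Here $\rho$ denotes the carrier's term in Lemma 3. Every summand of $Z$ is a nonnegative integer. Thus a proper schedule costs at most $F$ if and only if $Z=0$. This holds exactly when every carrier has $\rho=0$ and, for each $i$, the five numbers $\sigma_{ij}$ are equal.

**(3) An exact cover gives a schedule of cost at most $F$.**

Take $\sigma=1$ in the right cells of the subsets in the cover, and $\sigma=0$ in all other cells. Put the plugs and guards in their own places.

For a subset in the cover, put its spare jobs in the corresponding places 2, 3, 4 of its right cell, and put its element jobs in the left cells of their elements. This fills each left cell with $e\ge1$ once.

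For any other subset, put its element jobs in the corresponding places of its right cell, and put its spare jobs in left cells with $e\le0$. There are $3m-n$ such jobs and $3m-n$ such cells.

Lemma 2(b) gives a proper schedule, and $Z=0$ by (3.6).

**(4) A schedule of cost at most $F$ gives an exact cover.**

The schedule is proper and has $Z=0$. Select $S_i$ when $\sigma_{i0}=\dots=\sigma_{i4}=1$.

If $S_i$ is selected, no carrier is at right offset $s_{ij}$. By (3.6), its three element jobs are in the left cells of their elements. Each left cell holds only one carrier, so the selected subsets are disjoint.

Now let $1\le e\le n$. By (3.6), the carrier in left cell $e$ is an element job $J(eK,s_{ij})$ with $e\in S_i$. If $S_i$ were not selected, right offset $s_{ij}$ would hold a carrier with second argument $s_{ij}$. The only such carrier is already on the left. Hence $S_i$ is selected, and the selected subsets cover every element. Q.E.D.

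**Corollary 1:**

For every fixed integer $p\ge2$, minimizing the continuous-time cost

$$\sum_i\big(w_i^+(d_i-C_i)^++w_i^-(C_i-d_i)^+\big)$$

on one machine, with all $t_i=p$, integer due dates and idle time allowed, is strongly NP-hard. This holds under (3.1) for every fixed $\varepsilon>0$.

**Proof:** Replace every $C_i$ by $\lfloor C_i+\xi\rfloor$, with one common $\xi$ uniform in $[0,1)$. This preserves feasibility. It also preserves expected cost, because each penalty is linear between consecutive integers. So it suffices to consider integer schedules.

Take the instance above for $P=\{p\}$ and $\Delta=1$. For an integer schedule, the continuous-time cost is at least (2.2), with equality if all jobs complete within the horizon. By step (1), the two costs are at most $F$ for the same integer schedules. Q.E.D.

After rescaling, the case $p=2$ is the unit-time problem of Verma and Dessouky (1998) with half-integer due dates.

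## 4 Preliminary Results for Similarly Ordered Weights

A set of $n$ jobs has *similarly ordered* weights if it can be indexed so that

$$w_1^+\ge\dots\ge w_n^+\ge0,\qquad w_1^-\ge\dots\ge w_n^-\ge0.$$

Symmetric weights have this property. Zero weights are allowed in this section, and processing times are ignored. Let $\varphi_i(t)$ be the penalty of job $i$ for completion at time $t$.

The next two lemmas combine an interchange argument, in the spirit of the dominance condition of Verma and Dessouky (1998), with the idea of discrete midpoint convexity (see Murota 2003).

**Lemma 4:**

Take two copies of each of $n$ jobs with similarly ordered weights, and slots $1,\dots,2n$ with positive times $\tau_1\le\dots\le\tau_{2n}$. Some minimum-cost bijection of copies to slots gives every job one odd slot and one even slot.

**Proof:** Let $i<k$. Up to period $d_i$, the penalty of $i$ falls by $w_i^+$ per period, while that of $k$ falls by at most $w_k^+$. From period $d_i$ on, the penalty of $i$ rises by $w_i^-$ per period, while that of $k$ rises by at most $w_k^-$. Hence $\varphi_i-\varphi_k$ is nonincreasing for $t\le d_i\Delta$ and nondecreasing for $t\ge d_i\Delta$.

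Put $\beta_i=\frac12+\#\{l:\tau_l\le d_i\Delta\}$. Let $D_i$ be the sum of the distances from $\beta_i$ to the two slot indices of job $i$. Choose an optimal bijection with $(D_1,\dots,D_n)$ lexicographically smallest.

Suppose a copy of $k>i$ lies strictly between $\beta_i$ and a copy of $i$. Interchanging these copies does not increase the cost, decreases $D_i$, and changes no earlier entry of the vector. This is a contradiction. In particular, no copy of $k>i$ lies between the two copies of $i$.

Now consider the slots between the two copies of any job $k$. They contain only copies of jobs $i<k$. If they contained just one copy of such a job $i$, a copy of $k$ would lie between the copies of $i$. The number of these slots is therefore even. Q.E.D.

For a nondecreasing vector $\theta$ of $n$ positive integers, let $V(\theta)$ be the minimum cost of a bijection between the jobs and the entries of $\theta$. Write $\wedge$ and $\vee$ for componentwise minimum and maximum.

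**Lemma 5:**

For similarly ordered weights, $V$ is submodular on these vectors:

$$V(\theta\wedge\theta')+V(\theta\vee\theta')\le V(\theta)+V(\theta').\tag{4.1}$$

**Proof:** Put $u=\theta\wedge\theta'$ and $u'=\theta\vee\theta'$. First suppose that $\theta$ and $\theta'$ each exceed $u$ by one unit, in different coordinates. Because both are nondecreasing,

$$u_1\le u'_1\le u_2\le u'_2\le\dots\le u_n\le u'_n.$$

This list is also the merged list of the entries of $\theta$ and $\theta'$. Two copies of each job can thus be assigned to it at cost $V(\theta)+V(\theta')$. By Lemma 4, some optimal assignment splits into an assignment to $u$ and an assignment to $u'$. This proves (4.1) in this case.

In general, pass from $u$ to $\theta$ by unit steps $u^0,\dots,u^r$, always raising the last deficient coordinate. All these vectors are nondecreasing. Pass likewise from $u$ to $\theta'$ through $v^0,\dots,v^s$. The two chains change disjoint sets of coordinates. The first case therefore applies to $u^{i+1}\vee v^j$ and $u^i\vee v^{j+1}$ for $0\le i<r$ and $0\le j<s$. The sum of these inequalities telescopes to (4.1). Q.E.D.

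## 5 Polynomial Algorithms

The case excluded from Theorem 1 yields to the standard assignment argument, which we include to complete the dichotomy.

**Theorem 2:**

If $P=\{p\}$ and $p$ divides $\Delta$, an optimal schedule can be found in polynomial time for arbitrary weights.

**Proof:** Rescale so that $p=1$. By Lemma 1, we need only assign distinct positive integer completion times. Suppose $|C_i-d_i\Delta|>N$. Among the $N$ consecutive integers starting at $d_i\Delta$ and leading towards $C_i$, one is unused. Moving job $i$ there does not increase the cost. So only the integers within $N$ of some $d_i\Delta$ are needed. This is an assignment problem with $N$ jobs and at most $N(2N+1)$ times. Q.E.D.

The next theorem uses the following result (Schrijver 2000). A submodular function on the ideals of a given finite partial order can be minimized with a number of arithmetic operations and function evaluations polynomial in the size of the order.

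**Theorem 3:**

Fix $\Delta$, $p$, and a common divisor $q$ of $p$ and $\Delta$. Suppose all lengths lie in $\{q,p\}$ and the jobs of each length have similarly ordered weights. Then an optimal schedule can be found in time polynomial in $N$, $z$ and the encoding length of the weights.

Taking $q=1$ covers every single length $p$.

**Proof:** Rescale so that $q=1$. By Theorem 2 we may assume $p\ge2$. By Lemma 1(a), it suffices to consider integer schedules within $[0,z\Delta+\sum_i t_i]$. Represent their idle time by $z\Delta$ additional unit jobs with zero weights. The unit jobs still have similarly ordered weights.

Let there now be $n$ long jobs and $n'$ unit jobs. The pattern of lengths in a schedule is described by an integer vector

$$0\le v_1\le\dots\le v_n\le n',$$

where $v_i$ counts the unit jobs preceding the $i$-th long job. The $i$-th long job and the $j$-th unit job complete at

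$$\theta_i(v)=ip+v_i,\qquad \bar\theta_j(v)=j+p\cdot\#\{i:v_i<j\}.$$

The best schedule with pattern $v$ costs

$$\Phi(v)=V_{\rm long}(\theta(v))+V_{\rm unit}(\bar\theta(v)),\tag{5.1}$$

where the two terms are the function $V$ for the two classes of jobs. It is found by solving two assignment problems.

The map $\theta$ preserves $\wedge$ and $\vee$. The map $\bar\theta$ interchanges them, since each set $\{i:v_i<j\}$ is an initial segment. Inequality (4.1) is unaffected by this interchange, so $\Phi$ is submodular.

Represent $v$ by the set $\{(i,j):1\le j\le v_i\}$. These sets are exactly the subsets of the $n\times n'$ grid that are closed under increasing $i$ and decreasing $j$. They are thus the ideals of a partial order of polynomial size, with $\wedge$ and $\vee$ corresponding to intersection and union. Minimizing $\Phi$ over these ideals gives an optimal schedule. Q.E.D.

## 6 Conclusions

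Theorems 1 and 2 classify the discrete E/T problem with arbitrary weights for every fixed period length and set of processing times. Unless P = NP, it has a polynomial or pseudo-polynomial algorithm only when all jobs have one length that divides the period. Under the assumption $t_i<\Delta$ of Harhalakis *et al*, hardness already occurs for $t_i=2$ and $\Delta=3$.

For the hard sets of lengths covered by Theorem 3, symmetric weights admit an algorithm polynomial in the input size and the horizon, whereas any fixed tolerance for asymmetry makes the problem strongly NP-complete. We have not classified exactly symmetric weights for the remaining sets of lengths, such as $\{2,3\}$, and leave this for future work.
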